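# Sharp smoothness thresholds for propensity score augmentation in matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Ulloa-Pérez, Carone and Luedtke showed that propensity score matching can be made more efficient by adding one synthetic covariate to a logistic propensity score model. The enlarged model is correct whatever covariate is added, which suggests that augmentation is harmless and that the covariate may be estimated at any rate. We determine how far this is true, for a fixed number of matches and the discretized maximum likelihood estimator used in that work.

Under regularity conditions on the covariates, the score and the outcome, an augmentation covariate that is Hölder of order $s>1/2$ along one continuous covariate gives an error of order at most $n^{-1/2}+n^{1-2s}$. The usual normal limit holds when $s>3/4$. Both thresholds are sharp. In particular, at $s=1/2$ the exactly optimal covariate can make a consistent matching estimator inconsistent.

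Standard learners can cause a similar failure. In a smooth example with two covariates, we estimate the optimal covariate on a fixed fraction of the data by nearest neighbor regression, with the tuning that is rate-optimal for Lipschitz functions. The matching estimator then has a bias of order $n^{-1/3}$, whose constant we compute. Under our conditions, smoothing any bounded, mean-square consistent estimate over a shrinking window much wider than $n^{-1/4}$ restores the optimal limit.

## 1 Introduction

Matching on the propensity score reduces adjustment for many confounders to a nearest neighbor problem on the real line (Rosenbaum and Rubin, 1983). In a sample of size $n$, matched units have scores about $1/n$ apart, so the bias from inexact matches is usually negligible. Abadie and Imbens (2016) showed that estimating the score can even lower the asymptotic variance.

Ulloa-Pérez, Carone and Luedtke (2024), hereafter UCL, turned this fact into a method. They add a covariate $h(W)$ to a correctly specified logistic model and identify the function $h_0$ that reduces the variance most. They propose to learn $h_0$ by flexible regression on a separate sample. They note that their theory requires no rate of convergence for this step, and they expect that a poorly chosen covariate cannot make the estimator worse.

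Their formal results assume that the regression of the outcome on every nearby augmented score is Lipschitz, with a common constant. Abadie and Imbens (2016) and He and Han (2024) make similar assumptions for parametric scores. Higher-order analyses of matching bias also start from a smooth regression function and a smooth density for the matching variable (Abadie and Imbens, 2006; Viel, Truquet and Yamane, 2025). Once the score contains a nonparametric fit, these properties depend on the fine structure of that fit. We know of no earlier result that says how rough the fit may be.

In this work, we replace the Lipschitz assumption by a condition on $h$ itself, and we show that the exponents in this condition cannot be improved. Roughness creates a bias that is quadratic in the variation of $h$ over distances of order $1/n$. This bias can dominate the standard error, or fail to vanish, even though the model is correct and the fitted score is uniformly within $O_p(n^{-1/2})$ of the truth. It occurs for matching with replacement, unlike the inconsistency found by Sävje (2022).

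Section 2 reviews the augmented estimator. Section 3 gives the upper bound, the examples that attain it, and the exact bias caused by nearest neighbor regression. Section 4 discusses the scope of the results. Proofs are in the Supplementary Material.

## 2 Review of results on the augmented 1:$M$ matching estimator

### 2.1 Statistical setup

We observe $n$ independent copies of $(W,A,Y)\sim P_0$, where $A\in\{0,1\}$ is the treatment and $Y$ is the outcome. We write $W=(1,X,Z^\top)^\top$. Here $X\in[0,1]$ is continuous, and $Z$ is a bounded vector whose entries may be discrete or continuous. The propensity score is $\pi_0(w)=\operatorname{expit}(\theta_0^\top w)$. Let
$$\mu_0(a,w)=E_0(Y\mid A=a,W=w),\qquad \bar\mu_0(a,t)=E_0\{Y\mid A=a,\pi_0(W)=t\}.$$
The target is $\psi_0=E_0\{\mu_0(1,W)-\mu_0(0,W)\}$, which is the average treatment effect under the usual causal conditions.

### 2.2 Definition of the estimator

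Fix $M\ge1$. Given a score $\pi$, let $\mathcal J(i)$ contain the $M$ units of the opposite arm whose scores are closest to $\pi(W_i)$, or the whole of that arm if it is smaller. Let $K_i$ be the number of sets $\mathcal J(j)$ that contain $i$. The matching estimator is
$$\psi_n(\pi)=\frac1n\sum_{i=1}^n(2A_i-1)\Big(1+\frac{K_i}M\Big)Y_i .$$

For an augmentation function $h$ and $\vartheta=(\theta,\gamma)$, put
$$\pi_{h,\vartheta}(w)=\operatorname{expit}\{\theta^\top w+\gamma h(w)\}.$$
The true parameter is $\vartheta_0=(\theta_0,0)$. Let $\hat\vartheta_n$ be the maximum likelihood estimator. As in UCL, we round each coordinate to the nearest multiple of $1/(kn^{1/2})$ and call the result $\vartheta_{n,k}=(\theta_{n,k},\gamma_{n,k})$. The augmented estimator is $\psi_{n,k}(h)=\psi_n(\pi_{h,\vartheta_{n,k}})$. When $h$ is learned from data, it is learned on an independent pilot sample that is not counted in $n$.

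### 2.3 Large-sample behavior

We write $N_{n,k}\rightsquigarrow N(0,\sigma^2)$ when
$$\lim_{k\to\infty}\limsup_{n\to\infty}\sup_t|P_0(N_{n,k}\le t)-\Phi(t/\sigma)|=0 .$$
Let $T=\pi_0(W)$, $\omega_1(t)=t$, $\omega_0(t)=1-t$ and $W_h=(W^\top,h(W))^\top$. Define
$$h_0(w)=\sum_{a=0}^1\frac{\mu_0(a,w)-\bar\mu_0(a,\pi_0(w))}{\omega_a(\pi_0(w))},\tag{1}$$
$$\mathscr I_h=E_0\{T(1-T)W_hW_h^\top\},\qquad c_h=E_0\{T(1-T)h_0(W)W_h\},$$
and $\operatorname{gain}(h)=c_h^\top\mathscr I_h^{-1}c_h$. Matching on the true score has asymptotic variance
$$\sigma_M^2=\operatorname{var}_0\{\bar\mu_0(1,T)-\bar\mu_0(0,T)\}+\sum_{a=0}^1E_0\left[\operatorname{var}_0(Y\mid A=a,T)\left\{\frac1{\omega_a(T)}+\frac{1-\omega_a(T)^2}{2M\omega_a(T)}\right\}\right].$$

For functions $h_n\to h$ in $L^2(P_0)$, the conclusion at stake is
$$n^{1/2}\{\psi_{n,k}(h_n)-\psi_0\}\rightsquigarrow N\big(0,\ \sigma_M^2-\operatorname{gain}(h)\big).\tag{2}$$
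UCL show that $h_0$ maximizes the gain, and they derive this normal limit for $h_n\to h_0$. Their Condition S1 contains the Lipschitz assumption described above. Their Condition S3 assumes that a certain conditional variance converges. We assume neither.

## 3 Augmentation with a rough covariate

### 3.1 Bounding the effect of roughness

A heuristic calculation shows where the bias comes from. Take $M=1$. Near the score value $t$, add to an otherwise uniform population a tight cluster with expected size $\epsilon$. The expected number of outside controls matched into the cluster is $(1-t)\{1-\exp(-t\epsilon)\}/t$. The expected number of controls in the cluster that are matched outside it is $(1-t)\epsilon\exp(-t\epsilon)$. These flows cancel to first order and differ by about $t(1-t)\epsilon^2/2$.

A jump of size $\varsigma$ in $h$ creates such a cluster, or a gap, with $\epsilon$ of order $n|\gamma\varsigma|$. If the units affected have atypical outcomes, the resulting bias should be of order $n\gamma^2\sum\varsigma^2$. The fitted value of $n\gamma^2$ is of order one, so the small coefficient of $h$ gives no protection.

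Our formal results use three conditions.

**Condition 1.** Covariates: the conditional density of $X$ given $Z=z$ is Lipschitz and bounded away from zero on $[0,1]$, uniformly in $z$. The coefficient of $X$ in $\theta_0$ is nonzero. For some $\alpha\in(0,1]$, the density $\lambda_0$ of $T$ satisfies
$$\operatorname{Leb}\{t\in\operatorname{supp}T:\lambda_0(t)\le\delta\}=O(\delta^\alpha)\quad\text{as }\delta\to0 .$$

**Condition 2.** Outcomes: $\mu_0(a,w)$ is Hölder in $x$ of some order $s_0\in(1/2,1]$, uniformly in $(a,z)$. Moreover, $E_0(Y^4\mid A,W)$ is bounded and $\operatorname{var}_0(Y\mid A,W)>0$.

**Condition 3.** Augmentation: the functions $h_n$ are deterministic and uniformly bounded, and they converge in $L^2(P_0)$ to a function $h$ with $\mathscr I_h$ invertible. For each $R$ and all large $n$, the law of $\pi_{h_n,\vartheta}(W)$ given $Z$ has no atoms when $\vartheta$ lies in
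$$\Theta_n(R)=\{\vartheta:\|\vartheta-\vartheta_0\|\le Rn^{-1/2}\}.$$

The last part of Condition 1 is automatic when $Z$ takes finitely many values. After rescaling $X$, Conditions 1 and 2 hold in all four simulation scenarios of UCL. Functions learned on a pilot sample are covered by conditioning on that sample. By the subsequence criterion, it is then enough that the requirements hold in probability.

For $r\ge1$, the $r$-variation of a function $f$ on an interval $I$ is
$$V_r(f;I)=\sup_{x_0<\dots<x_j\text{ in }I}\Big\{\sum_i|f(x_i)-f(x_{i-1})|^r\Big\}^{1/r}.$$
Fix $r\in[1,2)$ and an integer $J$. For each $z$, cut $[0,1]$ into at most $J$ open intervals, called pieces. The cut points may depend on $n$ and, measurably, on $z$. They allow a bounded number of large jumps. The *roughness* of $h_n$ is
$$\kappa_n=n^{-1/2}+n^{1/2}\sup_z\sup_IV_r\{h_n(\cdot,z);I\},$$
where $I$ ranges over intervals of length at most $1/n$ that lie in one piece.

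Let $P_\vartheta$ be $P_0$ with its propensity score replaced by $\pi_{h_n,\vartheta}$. Define
$$b_n(\vartheta)=E_\vartheta\{\psi_n(\pi_{h_n,\vartheta})\}-\psi_0 .$$

**Theorem 1 (Bias and normal limit under rough augmentation).** *Suppose that Conditions 1–3 hold and that $\kappa_n\to0$.*

*(a) For each $R$, $\ \sup_{\vartheta\in\Theta_n(R)}|b_n(\vartheta)|=O(\kappa_n^2)+o(n^{-1/2})$.*

*(b) The variable $N_{n,k}=n^{1/2}\{\psi_{n,k}(h_n)-\psi_0-b_n(\vartheta_{n,k})\}$ is $O_p(1)$ for each $k$, and*
$$N_{n,k}\rightsquigarrow N\big(0,\ \sigma_M^2-\operatorname{gain}(h)\big).$$

*In particular, (2) holds if $\kappa_n=o(n^{-1/4})$.*

The theorem needs no smoothness in $z$, and the augmented score need not have a density.

**Corollary 1 (Hölder covariates and smoothed covariates).** *Suppose that Conditions 1 and 2 hold.*

*(a) Let $h_n$ satisfy Condition 3 and be Hölder in $x$ of order $s\in(1/2,1]$ on each piece, uniformly in $z$ and $n$. Then*
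$$\psi_{n,k}(h_n)-\psi_0=O_p(n^{-1/2}+n^{1-2s}),$$
*and (2) holds if $s>3/4$.*

*(b) Let $h_n$ be any uniformly bounded measurable functions with $h_n\to h$ in $L^2(P_0)$ and $\mathscr I_h$ invertible. Let $\tilde h_n(x,z)$ be the average of $h_n(\cdot,z)$ over $[x-\delta_n,x+\delta_n]\cap[0,1]$. If $\delta_n\to0$ and $n^{1/4}\delta_n\to\infty$, then (2) holds with $\tilde h_n$ in place of $h_n$.*

Thus, after one smoothing step, no rate of convergence is needed. Moreover, $\operatorname{gain}(h)$ is the squared norm of a projection of $h_0$ onto the span of $W_h$. It is therefore at least the gain of the unaugmented model, even if $h\ne h_0$.

### 3.2 Attaining the bound

All our examples have the following form. Let $X$ be uniform on $[0,1]$, and let $Z$ be an independent Bernoulli$(1/4)$ variable. Set
$$\pi_0(w)=\operatorname{expit}(x),\qquad Y=A\,(Z-\tfrac14)\,\pi_0(W)\,\varphi(X)+\varepsilon .\tag{3}$$
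The function $\varphi$ is continuous, positive and nonconstant. The error $\varepsilon$ is bounded and independent of $(W,A)$, with mean zero and variance one. We also write $\pi_0(x)$ for $\operatorname{expit}(x)$. In this model,
$$\psi_0=0,\qquad\bar\mu_0\equiv0,\qquad h_0(w)=(z-\tfrac14)\varphi(x),$$
and $\mathscr I_{h_0}$ is invertible.

**Theorem 2 (Sharpness of the thresholds).** *For every $M\ge1$ and $s\in[1/2,3/4]$, there is a constant $c>0$ for which the following hold in model (3).*

*(a) Let $\varphi(x)=2+x$. There are functions $h_n$ that satisfy Condition 3, are uniformly Hölder of order $s$, and obey $\|h_n-h_0\|_\infty=O(n^{-s})$, such that for all large $k$,*
$$\liminf_{n\to\infty}P_0\{\psi_{n,k}(h_n)-\psi_0\ge cn^{1-2s}\}\ge0.9 .$$

*(b) There is a fixed function $\varphi$, Hölder of order $s$, such that $h_0$ satisfies Condition 3 and, for all large $k$,*
$$\limsup_{n\to\infty}P_0\{\psi_{n,k}(h_0)-\psi_0\ge cn^{1-2s}\}\ge0.9 .$$
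*Under the same distribution, the unaugmented discretized estimator has error $O_p(n^{-1/2})$ if $s>1/2$, and $O_p(n^{-1/2}\log n)$ if $s=1/2$.*

The limit (2) can therefore fail at $s=3/4$, the root-$n$ rate can fail for every smaller $s$, and consistency can fail at $s=1/2$. Part (a) shows that accuracy does not replace smoothness: approximating an analytic $h_0$ uniformly at the parametric rate does not ensure consistency. Part (b) shows that knowing $h_0$ exactly does not ensure it either.

These examples do not contradict the formal results of UCL. The regression on the true score is constant, but the regressions on nearby augmented scores are not uniformly Lipschitz, so their Condition S1 fails.

### 3.3 Estimating the optimal covariate by nearest neighbor regression

The covariates in Theorem 2 are built to oscillate. We now show that the sampling noise of a standard learner is enough to produce the bias.

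Apply Algorithm 1 of UCL in model (3), with a pilot sample of size $m=m_n$ and the following choices:

1. Estimate $\pi_0$ by logistic regression of $A$ on $W$, and call the fit $\pi_n$.
2. Let $\mu_n(a,x,z)$ be the mean outcome of the $L=L_n$ pilot units with $(A,Z)=(a,z)$ that are nearest to $x$.
3. Let $\bar\mu_n(a,\cdot)$ be the mean of the fitted values in arm $a$. This constant model is correctly specified.
4. Obtain $h_n$ by inserting these fits in (1).

**Theorem 3 (Exact bias under nearest neighbor estimation).** *In model (3), let $\varphi$ be Lipschitz. Suppose that $m\le n$, that $L/m\to0$, and that $L\ge n^{1/2+c}$ for some $c>0$. Then $\|h_n-h_0\|_\infty\to0$ in probability, and for each $k$,*
$$\psi_{n,k}(h_n)-\psi_0=\frac{N_{n,k}}{n^{1/2}}-\frac m{L^2}\left\{\frac{3\,n\gamma_{n,k}^2}{32M}\int_0^1\pi_0(x)\varphi(x)\,dx+o_p(1)\right\},$$
*where $N_{n,k}=O_p(1)$ and $N_{n,k}\rightsquigarrow N(0,\sigma_M^2-\operatorname{gain}(h_0))$. Under these assumptions, (2) holds if and only if $n^{1/2}m/L^2\to0$.*

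As $n$ and then $k$ grow, $n\gamma_{n,k}^2$ tends in law to a positive multiple of a $\chi^2_1$ variable. The extra term is therefore random, but it has a fixed sign.

Suppose that the pilot sample is a fixed fraction of the data, as in the 95/5 split used by UCL. The normal limit then requires $L\gg n^{3/4}$. The rate-optimal choice for a Lipschitz regression function is $L\asymp m^{2/3}$ (Györfi et al., 2002). That choice gives a bias of order $n^{-1/3}$, while the unaugmented estimator converges at rate $n^{-1/2}$.

## 4 Discussion

An augmentation covariate affects matching in two ways. Its $L^2$ limit determines the variance. Its variation at the distance between neighboring units controls the bias. A learner tuned for prediction targets only the first, so we suggest smoothing its output as in Corollary 1(b).

Our results have three limitations. First, like those of UCL, they concern the discretized estimator with fixed $M$. The lower bounds hold for arbitrarily fine grids, but we have not proved them for the unrounded estimator. Second, the thresholds are worst-case statements over the distributions allowed by Condition 1. Our examples have one continuous and one binary covariate, as do the simulations of UCL. Less smoothness may suffice when several covariates are continuous. Third, the results are asymptotic, and Theorem 2(b) holds along a subsequence of sample sizes. They do not measure the bias in any particular data analysis.

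It would be useful to extend Theorem 3 to boosted trees and random forests, whose fits also have many small jumps. Their jump locations depend on the outcomes, so our calculation does not apply directly.

# Supplementary Material

## A Preliminaries

### A.1 Notation

We fix $R$ and take $n$ large. Constants $c,C$ do not depend on $n$ or on $\vartheta\in\Theta_n(R)$. Write $S=\pi_{h_n,\vartheta}(W)$, $\kappa=\kappa_n$ and $\ell=\log^2n$, and fix $r'\in(r,2)$. In Section B, probabilities are computed under $P_\vartheta$, so that $P(A=1\mid W)=S$. Define
$$G(y)=\exp(-y)\sum_{j<M}\frac{y^j}{j!},\qquad\Psi(y)=G(y)-\tfrac12G(y/2).$$
If $\Gamma_j$ has the Gamma$(j,1)$ law, then $G(y)=P(\Gamma_M>y)$ for $y\ge0$. Consequently,
$$\int_0^\infty G=M,\qquad\Psi(0)=\tfrac12,\qquad\int_0^\infty\Psi=0,\qquad\int_0^\infty y^2\Psi(y)\,dy<0.\tag{4}$$

### A.2 Standard results

*Young's (1936) inequality.* If $f$ and $g$ are continuous on a compact interval $I$ and $g$ has bounded variation, then
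$$\Big|\int_If\,dg\Big|\le C_{r'}\Big\{\sup_I|f|+V_{r'}(f;I)\Big\}V_{r'}(g;I).$$

*The Efron–Stein (1981) inequality.* If deleting one of $n$ i.i.d. observations changes a symmetric statistic by $\mathcal D$, then its variance is at most $nE\mathcal D^2$.

*Likelihood expansions.* Let $\vartheta_n=\vartheta_0+n^{-1/2}g_n$ with $g_n\to g$, and put
$$\mathbb S_n=n^{-1/2}\sum_iW_{h_n,i}\{A_i-\pi_{h_n,\vartheta_n}(W_i)\}.$$
Under Condition 3, the regressors are bounded and the information converges to $\mathscr I_h$. Taylor expansion of the concave log-likelihood gives
$$\log\frac{dP_0^n}{dP_{\vartheta_n}^n}=-g^\top\mathbb S_n-\tfrac12g^\top\mathscr I_hg+o_p(1),\qquad n^{1/2}(\hat\vartheta_n-\vartheta_n)=\mathscr I_h^{-1}\mathbb S_n+o_p(1).\tag{5}$$
In particular, $P_0^n$ and $P_{\vartheta_n}^n$ are mutually contiguous (van der Vaart, 1998, Chapters 6 and 7).

## B Supporting lemmas

### B.1 Locality of matching

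We bound the effect of deleting one unit, in the manner of Penrose and Yukich (2001). Sort the units by score and put $\mathcal N_0=\{1\}$. To obtain $\mathcal N_{j+1}$, extend $\mathcal N_j$ on each side until $M$ further units from each arm have been added on that side, or until no units remain there. Let $\mathcal D$ be the change in the total $\sum_i(2A_i-1)(1+K_i/M)Y_i$ when unit 1 is deleted.

**Lemma 1.** *Suppose that $S$ has no atoms and that $E(Y^4\mid A,W)$ is bounded. Then $E(K_1^j\mid S_1,A_1)\le C_j$ for every $j$, and $E\mathcal D^4\le C$. The variance of $\psi_n(\pi_{h_n,\vartheta})$ is $O(1/n)$. So is the variance of $n^{-1}\sum_if(A_i,S_i)K_i^j$ for bounded $f$.*

*Proof.* Given the scores, the treatments are independent with probabilities bounded away from 0 and 1. Each $|\mathcal N_j|$ therefore has a geometric tail, uniformly in the scores and in $A_1$.

A unit in $\mathcal N_j$ has all its matches in $\mathcal N_{j+1}$, and it serves as a match only for units in $\mathcal N_{j+1}$. This remains true after unit 1 is deleted. Hence
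$$K_1\le|\mathcal N_1|,\qquad|\mathcal D|\le C|\mathcal N_2|\sum_{i\in\mathcal N_2}|Y_i|,$$
and the deletion changes $\sum_if(A_i,S_i)K_i^j$ by at most $C|\mathcal N_3|^{j+1}$. The moment bounds follow, and the Efron–Stein inequality gives the variance bounds. ∎

### B.2 Displacing Lebesgue measure

Let $D:\mathbb R\to\mathbb R$ have finite $r$-variation and be constant near each of $-\infty$ and $+\infty$. Put
$$e_D(y)=\int\big[1\{x+D(x)\le y\}-1\{x\le y\}\big]dx .$$
The image of Lebesgue measure under $x\mapsto x+D(x)$ is then $dy+de_D(y)$. This map need not be monotone.

**Lemma 2.** *(a) Suppose that $D$ is piecewise $C^1$, with finitely many jumps. For bounded Borel $f$,*
$$\int f\,de_D=-\int\bar f\,dD .$$
*Here $\bar f(x)=f(x+D(x))$ at continuity points of $D$. At a jump, $\bar f(x)$ is the average of $f$ between $x+D(x-)$ and $x+D(x+)$. In particular, $V_1(e_D)\le V_1(D)$.*

*(b) In general, $V_{r'}(e_D)\le C_{r,r'}V_r(D)$.*

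*Proof.* (a) Let $f$ be continuous with compact support, and let $F$ be an antiderivative. The total increment of $F(x+D(x))$ over $\mathbb R$ is $\int f$. By the chain rule, it also equals $\int f(x+D(x))\,dx+\int\bar f\,dD$. This identifies the measure $de_D$.

(b) Let $N_D(y)=y+e_D(y)$, which is nondecreasing, and put
$$D^*(x)=\inf\{y:N_D(y)\ge x\}-x .$$
The map $D\mapsto D^*$ preserves order and commutes with adding constants. It is therefore 1-Lipschitz in the supremum norm.

Consider the function $y-x$ along the monotone curve $\{(x,y):N_D(y-)\le x\le N_D(y)\}$. Both $D^*$ and $-e_D$ are obtained from this function by omitting segments on which it is monotone. Thus $V_q(D^*)=V_q(e_D)$ for every $q\ge1$.

Let $v=V_r(D)$, which we may assume positive, and let $u(x)=V_r\{D;(-\infty,x]\}^r/v^r$. Then $u$ is nondecreasing, takes values in $[0,1]$, and satisfies
$$|D(x)-D(x')|^r\le v^r|u(x)-u(x')| .$$
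The level sets of $\lfloor2^{jr}u\rfloor$ form at most $2^{jr}+1$ intervals. On each of them, let $D_j$ equal one of the values that $D$ takes there. Then $\|D-D_j\|_\infty\le2^{-j}v$, and Hölder's inequality gives $V_1(D_j)\le2^{j(r-1)}v$.

By (a) and the preceding paragraphs, the same two bounds hold for $D^*-D_j^*$ and for $D_j^*$, respectively. Since $V_{r'}(f)\le(2\|f\|_\infty)^{1-1/r'}V_1(f)^{1/r'}$,
$$V_{r'}(D_{j+1}^*-D_j^*)\le C2^{-j(1-r/r')}v .$$
Sum over $j\ge0$ and use $V_{r'}(D_0^*)\le v$. ∎

### B.3 The distribution of the augmented score

Here we assume Condition 1, that $S$ has no atoms given $Z$, and that $\kappa$ is at most a small constant $\kappa^*$.

**Labels.** A label $\zeta$ consists of a value of $Z$ and the index of one of its pieces. Let $\Pi$ be the law of $Z$ times counting measure on the indices. On the label $\zeta$, we use $T$ in place of $X$ as the coordinate. It ranges over an interval $(t_\zeta^-,t_\zeta^+)$, and the joint law of the label and $T$ is $\Pi(d\zeta)\lambda_\zeta(t)\,dt$. The functions $\lambda_\zeta$ are uniformly Lipschitz and lie between $c$ and $C$.

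Write $\mu_0(a,W)=\mu_{a\zeta}(T)$ and $S=T+d_\zeta(T)$. Extend $\lambda_\zeta$, $\mu_{a\zeta}$ and $d_\zeta$ to $\mathbb R$ by their limits at the endpoints. The definition of $\kappa$ gives, for every interval $I$,
$$\|d_\zeta\|_\infty\le Cn^{-1/2},\qquad V_r(d_\zeta;I)\le C\kappa(|I|+1/n)\le\tfrac14(|I|+1/n).\tag{6}$$

Let $\Lambda$ be an antiderivative of $\lambda_\zeta$. Define $D_\zeta$ and $e_\zeta$ by
$$D_\zeta(\Lambda(t))=\Lambda(t+d_\zeta(t))-\Lambda(t),\qquad e_\zeta=e_{D_\zeta}\circ\Lambda .$$
The image of $\lambda_\zeta\,dt$ on $\mathbb R$ under $t\mapsto t+d_\zeta(t)$ is $\lambda_\zeta\,dt+de_\zeta$, and $e_\zeta$ is continuous. For every interval $I$,
$$V_{r'}(e_\zeta;I)\le C\kappa(|I|+1/n),\qquad V_1(e_\zeta;I)\le C(|I|+1/n).\tag{7}$$

To prove (7), use (6) to find a closed interval $I'$ of length at most $C(|I|+1/n)$ with the following property. Points at or beyond its left end are mapped below $I$, and points at or beyond its right end are mapped above $I$. Holding $D_\zeta$ constant outside $\Lambda(I')$ does not change $e_\zeta$ on $I$. Also,
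$$V_r\{D_\zeta;\Lambda(I')\}\le C\{V_r(d_\zeta;I')+n^{-1/2}|I'|\}.$$
Lemma 2(b) now gives the first bound in (7). The second follows from the first, because $\lambda_\zeta\,dt+de_\zeta$ is a nonnegative measure.

Put $s_\zeta^\pm=t_\zeta^\pm+d_\zeta(t_\zeta^\pm)$. The law of $S$ on the label $\zeta$ is dominated by $\lambda_\zeta\,dt+de_\zeta$ and equals it on $(s_\zeta^-,s_\zeta^+)$. By (6), it vanishes outside $[s_\zeta^--1/n,s_\zeta^++1/n]$. Define
$$\lambda(t)=\int_{s_\zeta^-<t<s_\zeta^+}\lambda_\zeta(t)\,\Pi(d\zeta),\qquad\tilde\mu_a(t)=\frac1{\lambda(t)}\int_{s_\zeta^-<t<s_\zeta^+}\lambda_\zeta(t)\mu_{a\zeta}(t)\,\Pi(d\zeta),$$
with $0/0=0$. At $\vartheta=\vartheta_0$, these functions are $\lambda_0$ and $\bar\mu_0(a,\cdot)$.

The support of $T$ is a finite union of intervals, and $\lambda$ vanishes at distance more than $Cn^{-1/2}$ from it. Moreover, $\|\lambda-\lambda_0\|_1\le Cn^{-1/2}$. Condition 1 and Markov's inequality give
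$$\operatorname{Leb}\{0<\lambda\le n^{-1/4}\}\le Cn^{-\alpha/4}.\tag{8}$$

**Blocks.** Let $\delta=n^{-1/2+\alpha/8}$ and $\tau=\ell/(n\delta)=\ell n^{-1/2-\alpha/8}$. Partition the line into intervals $B$ of length $\tau$, with midpoints $v_B$. Let $B^*$ be the set of points within $2\tau$ of $B$.

Call a label *partial* for $B$ if $s_\zeta^-$ or $s_\zeta^+$ is within $1/n$ of $B^*$. Call it *full* if it is not partial and $B^*\subset(s_\zeta^-,s_\zeta^+)$. The remaining labels put no mass on $B^*$. Let $q_B$ be the $\Pi$-mass of the partial labels, and let $\Pi_B$ be the restriction of $\Pi$ to the full ones. Put
$$\lambda_B=\int\lambda_\zeta(v_B)\,\Pi_B(d\zeta),\qquad e_B=\int e_\zeta\,\Pi_B(d\zeta).$$
By Minkowski's inequality, $e_B$ satisfies (7) with an extra factor $\lambda_B$ on the right. We also have $\sum_Bq_B\le C$ and $P(S\in B)\le C\tau(\lambda_B+q_B)$.

Call $B$ *good* if $\lambda_B\ge\max(\delta,q_B)$, and in that case set $\epsilon_B=\tau+q_B/\lambda_B$. Then
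$$\sum_{B\text{ not good}}P(S\in B)\le C\tau,\qquad\sum_{B\text{ good}}\tau\lambda_B\epsilon_B\le C\tau.\tag{9}$$
The second bound is immediate. For the first, blocks with $\lambda_B<q_B$ have total probability at most $C\tau$. On any other block of positive probability that is not good, $0<\lambda\le C\delta$. By (8), these blocks have total probability at most $C\delta n^{-\alpha/4}\le C\tau$.

### B.4 Second-order expansion of the bias

For a good block $B$, define
$$\Delta_{aB}(\zeta)=\mu_{a\zeta}(v_B)-\frac1{\lambda_B}\int\lambda_{\zeta'}(v_B)\mu_{a\zeta'}(v_B)\,\Pi_B(d\zeta'),$$
$$\phi_{aB}(v)=\frac{nv_B(1-v_B)}M\int\Psi\{2n\omega_a(v_B)\lambda_B|u-v|\}\,de_B(u).$$
Set
$$Q_a=\sum_{B\text{ good}}\int\Delta_{aB}(\zeta)\Big(\int_B\phi_{aB}\,de_\zeta\Big)\Pi_B(d\zeta),\qquad\mathcal T=\sup_\zeta V_1(e_\zeta;[0,1]).$$
By (7), $\mathcal T\le C$.

**Lemma 3.** *In the setting of Section B.3, let $\mu_0$ be bounded and uniformly Hölder in $x$ of any order $s_0\in(0,1]$. Then $|Q_a|\le C\kappa^2$, and*
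$$b_n(\vartheta)=Q_1-Q_0+O(\kappa^2\mathcal T)+O\{\kappa n^{-s_0/2}+(\ell/n)^{s_0}+\ell^2\tau\}.$$
*The threshold $\kappa^*$ and the constant in the first remainder depend on $h_n$ and $\mu_0$ only through bounds on their supremum norms.*

*Proof.* Let
$$\beta_a(v)=\omega_a(v)\{1+E(K_1\mid S_1=v,A_1=a)/M\}-1 .$$
This function is bounded by Lemma 1, and
$$b_n(\vartheta)=E\{\mu_0(1,W)\beta_1(S)\}-E\{\mu_0(0,W)\beta_0(S)\}.\tag{10}$$

Let $\nu$ be the law of $S$. For a good block, $\nu$ differs from $\lambda_B\,du+de_B$ by a measure whose variation on any interval $I\subset B^*$ is at most $C\lambda_B\epsilon_B(|I|+1/n)$. The full labels alone give mass at least $c\ell/n$ to each subinterval of $B^*$ of length $\ell/(n\lambda_B)$. This length is at most $\tau$.

*Step 1: the part of the regression explained by the score.* Put
$$\mathcal E_a=1\{A_1\ne a\}\Big\{\frac1M\sum_{j\in\mathcal J(1)}\tilde\mu_a(S_j)-\tilde\mu_a(S_1)\Big\}.$$
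By exchangeability, $E\mathcal E_a=E\{\tilde\mu_a(S)\beta_a(S)\}$.

If $S_1$ lies in a good block, then with probability $1-O(n^{-2})$ unit 1 has $M$ matches within distance $\ell/(n\lambda_B)$. On $B^*$, the function $\tilde\mu_a$ is within $C\epsilon_B$ of the corresponding average over full labels, and that average is Hölder of order $s_0$. Since $\lambda_B\le C$, (9) gives
$$E|\mathcal E_a|\le C\tau+C\sum_{B\text{ good}}\tau\lambda_B\Big(\frac\ell{n\lambda_B}\Big)^{s_0}\le C\{\tau+(\ell/n)^{s_0}\}.\tag{11}$$

*Step 2: the expected weight.* We show that, for $v$ in a good block,
$$\beta_a(v)=\phi_{aB}(v)+O(\kappa^2+\ell^2\epsilon_B).\tag{12}$$
A unit at $u$ uses unit 1 when fewer than $M$ other units of arm $a$ are closer to it. Hence
$$E(K_1\mid S_1=v,A_1=a)=(n-1)\int\omega_{1-a}(u)\,P\Big\{\operatorname{Bin}\Big(n-2,\int_{|t-u|<|v-u|}\omega_a\,d\nu\Big)<M\Big\}\,\nu(du).$$
Points with $|u-v|>\ell/(n\lambda_B)$ contribute $O(n^{-2})$. For the other points, the binomial success probability is $O(\ell/n)$. Poisson approximation then changes the displayed probability by $O(\ell^2/n)$.

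Put $p=\omega_a(v_B)$, $y=n\lambda_B(u-v)$ and $\tilde e(y)=n\{e_B(u)-e_B(v)\}$. By (7), $\tilde e$ has $r'$-variation $O(\kappa)$ and total variation $O(1)$ on every unit interval. In particular, $|\tilde e(y)|\le C\kappa(1+|y|)$.

For $u>v$, the inner integral is over $(v,2u-v)$. Replace $\omega_a$ by $p$ and $\nu$ by $\lambda_B\,du+de_B$. The contribution of $u>v$ becomes
$$(1-p)\int_0^\ell G\{2py+p\tilde e(2y)\}\{dy+d\tilde e(y)\}+O(\ell^2\epsilon_B).\tag{13}$$

Let $\mathcal R(y)=G\{2py+p\tilde e(2y)\}-G(2py)$. The derivatives of $G$ decay exponentially, so for small $\kappa^*$,
$$\sup_{[j,j+1]}|\mathcal R|+V_{r'}(\mathcal R;[j,j+1])\le C\kappa\exp(-cj).$$
Young's inequality on unit intervals gives $\int_0^\ell\mathcal R\,d\tilde e=O(\kappa^2)$. Taylor expansion and integration by parts give
$$\int_0^\ell\mathcal R\,dy=\int_0^\infty pG'(2py)\tilde e(2y)\,dy+O(\kappa^2)=-\frac12\int_0^\infty G(py)\,d\tilde e(y)+O(\kappa^2).$$
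The tails beyond $\ell$ are negligible because $\kappa^2\ge1/n$. The integral in (13) therefore equals
$$\frac M{2p}+\int_0^\infty\Psi(2py)\,d\tilde e(y)+O(\kappa^2).$$
Adding the symmetric contribution of $u<v$ proves (12).

*Step 3: the size of $Q_a$.* Let $U=\Gamma_M/(2np\lambda_B)$. By Fubini's theorem,
$$\phi_{aB}(v)=\frac{np(1-p)}M\,E\Big[e_B(v+U)-e_B(v-U)-\tfrac12\{e_B(v+2U)-e_B(v-2U)\}\Big].$$
By (7), $|\phi_{aB}|\le C\kappa$, and $V_{r'}(\phi_{aB};I)\le C\kappa$ whenever $|I|\le1/n$. Young's inequality gives $|\int_I\phi_{aB}\,de_\zeta|\le C\kappa^2/n$ for such intervals. The good blocks can be cut into $O(n)$ of them, so $|Q_a|\le C\kappa^2$.

*Step 4: the remaining part of the regression.* By (10) and (11), it remains to evaluate
$$E[\{\mu_0(a,W)-\tilde\mu_a(S)\}\beta_a(S)].$$
Partial labels and blocks that are not good contribute $O(\tau)$. For a full label and $S$ in a good block,
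$$\mu_0(a,W)-\tilde\mu_a(S)=\Delta_{aB}(\zeta)+O(n^{-s_0/2}+\epsilon_B).$$
Steps 2 and 3 show that $|\beta_a|\le C\min(1,\kappa+\ell^2\epsilon_B)$ on $B$. By (9), the expectation therefore equals
$$\sum_{B\text{ good}}\int\Delta_{aB}(\zeta)\int_B\beta_a(v)\{\lambda_\zeta(v)\,dv+de_\zeta(v)\}\,\Pi_B(d\zeta)+O(\kappa n^{-s_0/2}+\ell^2\tau).$$
The terms with $\lambda_\zeta(v)\,dv$ total $O(\tau)$, because $\int\Delta_{aB}(\zeta)\lambda_\zeta(v_B)\,\Pi_B(d\zeta)=0$. Inserting (12) in the other terms gives $Q_a+O(\kappa^2\mathcal T+\ell^2\tau)$, by (7) and (9). ∎

### B.5 The expansion in model (3)

Let $p_0=3/4$ and $p_1=1/4$. Write
$$\eta_z(x)=\theta^\top w+\gamma h_n(x,z),\qquad F(x)=\varphi(x)\pi_0(x)^2\{1-\pi_0(x)\}.$$
Compute $\kappa$ with $r=J=1$, and put
$$\mathcal V=n^{-1/2}\big[1+\max_zV_1\{h_n(\cdot,z);(0,1)\}\big]\le\kappa .$$

**Lemma 4.** *In model (3), let $\varphi$ be Lipschitz and let $h_n(\cdot,z)$ be piecewise $C^1$. Suppose that $S$ has no atoms and that $\kappa\le\kappa^*$. Then*
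$$b_n(\vartheta)=\frac{n\gamma^2}M\sum_{z,z'}p_zp_{z'}(z-\tfrac14)\iint F(x)\,\Psi\{2n\pi_0(x)|\eta_{z'}(x')-\eta_z(x)|\}\,dh_n(x',z')\,dh_n(x,z)+\mathrm{Rem},\tag{14}$$
*where $\mathrm{Rem}=O(\kappa^2\mathcal V)+O(\kappa n^{-1/2})+o(n^{-1/2})$. The first constant depends on $h_n$ and $\varphi$ only through bounds on their supremum norms.*

*Proof.* Apply Lemma 3 with $s_0=\alpha=1$. The labels are $z=0,1$, with $\Pi\{z\}=p_z$, and $Q_0=0$. We may take $\Lambda=\operatorname{logit}$ on the range of $T$. Outside $O(n^{-1/2})$-neighborhoods of the two ends of this range, both labels are full, and
$$\lambda_B=\frac1{v_B(1-v_B)},\qquad\Delta_{1B}(z)=(z-\tfrac14)v_B\,\varphi(\operatorname{logit}v_B),\qquad D_z(x)=\eta_z(x)-x .$$

Lemma 2(a) gives $\mathcal T\le C\mathcal V$. It also writes $Q_1$ as a double integral against $dD_z\,dD_{z'}$. The measure $|dD_z|$ has mass $O(\mathcal V)$ on $[0,1]$, and (6) gives, for each $c>0$,
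$$\sup_y\ n\int\exp\{-cn|x+D_z(x)-y|\}\,|dD_z|(x)\le C\kappa.\tag{15}$$
Both $\Psi$ and $\Psi'$ decay exponentially. Hence (15) bounds the cost of each of the following changes, which together turn $Q_1$ into the main term of (14).

1. Removing or adding the neighborhoods of the ends costs $O(\kappa^2n^{-1/2})$.
2. Replacing $v_B$ by $\pi_0(x)$, and $\lambda_B|u-v|$ by $|\operatorname{logit}u-\operatorname{logit}v|$, costs $O(\kappa\mathcal Vn^{-1/2})$.
3. Each jump of $D_z$ has size $O(\kappa/n)$. Replacing averages over jumps by values at their endpoints costs $O(\kappa^2\mathcal V)$.
4. The measure $dD_z-\gamma\,dh_n(\cdot,z)$ has density $O(n^{-1/2})$. Dropping it from either factor costs $O(\kappa n^{-1/2})$. ∎

The argument for item 4 has a further consequence. Any component of $dh_n$ with bounded total variation, and with variation $O(\kappa n^{-1/2})$ on intervals of length $1/n$, may be dropped from (14) at cost $O(\kappa n^{-1/2})$. All these bounds remain valid when $\kappa$ is replaced by an upper bound that is at most $\kappa^*$.

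## C Proofs of Theorem 1 and Corollary 1

Part (a) of the theorem follows from Lemma 3. Indeed, $\kappa n^{-s_0/2}\le\kappa^2+n^{-s_0}$, while $s_0>1/2$ and $\ell^2\tau=o(n^{-1/2})$.

For part (b), take $\vartheta_n$ as in (5) and put
$$N_n=n^{1/2}\{\psi_n(\pi_{h_n,\vartheta_n})-\psi_0-b_n(\vartheta_n)\}.$$
We first show that, under $P_{\vartheta_n}$,
$$(N_n,\mathbb S_n)\ \xrightarrow{d}\ N\left(0,\begin{pmatrix}\sigma_M^2&c_h^\top\\c_h&\mathscr I_h\end{pmatrix}\right).\tag{16}$$

*Step 1: the true score.* Suppose that $\vartheta_n=\vartheta_0$ and $h_n=h$. This case follows the calculations of Abadie and Imbens (2006, 2016); see also Chen and Han (2024). By (11) at $\vartheta_0$,
$$N_n=n^{-1/2}\sum_i\{\bar\mu_0(1,T_i)-\bar\mu_0(0,T_i)-\psi_0\}+n^{-1/2}\sum_i(2A_i-1)\Big(1+\frac{K_i}M\Big)\{Y_i-\bar\mu_0(A_i,T_i)\}+o_p(1).$$
Similarly, split $\mathbb S_n$ into two sums by writing $W_h=E(W_h\mid T)+\{W_h-E(W_h\mid T)\}$.

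The first sums in these two decompositions are uncorrelated i.i.d. sums of functions of $(T_i,A_i)$. Given all the $(T_i,A_i)$, the second sums have independent centered terms. They satisfy Lyapunov's condition in probability, by Lemma 1.

Consider a Lebesgue point $t$ of $\lambda_0$ with $\lambda_0(t)>0$. Near $t$, the rescaled scores of the two arms converge to independent homogeneous Poisson processes. A unit is used by the opposite units lying between two midpoints: those between it and its $M$th neighbors in its own arm on either side. Given $T_1=t$ and $A_1=a$, the variable $K_1$ therefore converges to a mixed Poisson variable with random mean $(1-p)\Gamma_{2M}/(2p)$, where $p=\omega_a(t)$. The first two conditional moments of $1+K_1/M$ converge to
$$\frac1p\qquad\text{and}\qquad\frac1{p^2}+\frac{1-p^2}{2Mp^2}.$$

Dominated convergence and the last variance bound in Lemma 1 show that the conditional covariance matrix of the second sums converges in probability. The total variances tend to $\sigma_M^2$ and $\mathscr I_h$. The covariance tends to
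$$E\big[(1-T)\operatorname{cov}\{W_h,\mu_0(1,W)\mid T\}+T\operatorname{cov}\{W_h,\mu_0(0,W)\mid T\}\big]=c_h .$$
The conditional central limit theorem gives (16) in this case.

*Step 2: coupling.* Partition the line into cells of length $\kappa^{1/2}/n$. Given $Z$, the cell probabilities of $S$ and of $T$ differ in total by $O(\kappa^{1/2}+n^{-1/2})$. To see this, note that by (7) each interior cell contributes $O(\kappa/n)$, and the ends of the pieces contribute $O(n^{-1/2})$.

We can thus couple two copies $W,W'$ of the covariates so that $Z=Z'$ and
$$P\{|\pi_{h_n,\vartheta_n}(W)-\pi_0(W')|>\kappa^{1/2}/n\}\to0 .$$
It follows that $W-W'\to0$ in probability. Generate $A$ and $A'$ from these two scores with a common uniform variable. Generate $Y$ and $Y'$ from the conditional quantile function of the outcome with a second common uniform variable. The two observations have laws $P_{\vartheta_n}$ and $P_0$. Approximating measurable functions by continuous ones shows that $Y-Y'\to0$ and $h_n(W)-h(W')\to0$ in $L^2$.

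Take $n$ independent coupled pairs, and use primes for the statistics of Step 1 computed from the second sample. Then $\mathbb S_n-\mathbb S_n'\to0$ in $L^2$.

Call a pair *bad* if $A\ne A'$ or $|S-T'|>\kappa^{1/2}/n$. A pair is bad with probability $o(1)$. Fix $\varrho>0$, and consider the pairs $j\ne1$ with at least one score within $\varrho/n$ of $T_1'$. The variable $T_1'$ is independent of the other pairs and has a bounded density. So the expected number of bad pairs among those considered is $o(1)$, as is the expected sum of their values $|Y_j-Y_j'|$.

By the Poisson limit in Step 1, the following event has probability tending to one as $n$ and then $\varrho$ grow. The set $\mathcal N_2'$ lies within $\varrho/(2n)$ of $T_1'$, and the distances between primed scores in the window differ from zero and from each other by more than $4\kappa^{1/2}/n$. On this event, if neither pair 1 nor any pair in the window is bad, deleting unit 1 changes the same matches in both samples.

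Hence $\mathcal D-\mathcal D'\to0$ in probability, and in $L^2$ by Lemma 1. The Efron–Stein inequality, applied to the pairs, gives $\operatorname{var}(N_n-N_n')\to0$. Both variables have mean zero, so (16) follows.

*Step 3: discretization.* We use the argument of Andreou and Werker (2012). By (16), the variable $\tilde N_n=N_n-c_h^\top\mathscr I_h^{-1}\mathbb S_n$ is asymptotically independent of $\mathbb S_n$ and has limit $N(0,\sigma_M^2-\operatorname{gain}(h))$. This variance is at least $E_0\operatorname{var}_0(Y\mid A,W)>0$, since $\mathbb S_n$ does not involve the outcomes. By (5) and Le Cam's third lemma, $\tilde N_n$ has the same limit under $P_0$ and is asymptotically independent of $n^{1/2}(\hat\vartheta_n-\vartheta_0)$.

Fix $k$, and pass to a subsequence along which $kn^{1/2}\vartheta_0$ converges modulo the integers. The grid points in $\Theta_n(R)$ then belong to finitely many sequences $\vartheta_n$ of the form used in (5). On the event $\vartheta_{n,k}=\vartheta_n$, we have $N_{n,k}=N_n$ and
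$$|N_n-\tilde N_n|\le C/k+o_p(1),$$
where $C$ does not depend on $R$. Sum over these events and let $R\to\infty$. This proves tightness and bounds the limiting Kolmogorov distance by $C/k$. ∎

*Proof of Corollary 1.* For (a), take $r=1/s$, which gives $\kappa_n=O(n^{1/2-s})$.

For (b), the averaging operators are uniformly bounded on $L^2(P_0)$ and converge strongly to the identity. Thus $\tilde h_n\to h$. The function $\tilde h_n$ has Lipschitz constant $O(1/\delta_n)$ in $x$. The score is therefore strictly monotone in $x$, and $\kappa_n=O(n^{-1/2}/\delta_n)=o(n^{-1/4})$. ∎

## D Proof of Theorem 2

For $g_0>0$, let $\Theta_n^*=\{\vartheta\in\Theta_n(R):n^{1/2}|\gamma|\ge g_0\}$. By (5), we can fix $R$ and $g_0$ so that
$$\liminf_nP_0(\vartheta_{n,k}\in\Theta_n^*)>0.95$$
for all large $k$, whenever $h_n\to h_0$ and $\varphi$ is sufficiently close to $2+x$ in the supremum norm. By (4), we can also fix a small $\xi>0$ for which
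$$\chi(x)=\int\Psi\{2\pi_0(x)|y|\}\cos(\xi y)\,dy$$
is positive on $[0,1]$.

*Step 1: a single frequency.* Let $\varphi^\circ$ be real-analytic on $\mathbb R$ and nonconstant, with $1\le\varphi^\circ\le4$ on $[0,1]$. Use $\varphi^\circ$ in the outcome model (3). For $H>0$, put
$$h_n(x,z)=(z-\tfrac14)\{\varphi^\circ(x)+Hn^{-s}\cos(\xi nx)\}.\tag{17}$$
The score is analytic and nonconstant in $x$, so it has no atoms. For large $n$, $\kappa\le CHn^{1/2-s}$.

We claim that there are constants $c_1,C_1>0$, free of $\varphi^\circ$ and $H$, with the following property. Provided $CHn^{1/2-s}\le\kappa^*$, for all large $n$,
$$\inf_{\Theta_n^*}b_n\ge H^2n^{1-2s}\big(c_1-C_1Hn^{1/2-s}\big).\tag{18}$$

Apply Lemma 4 and drop the component $d\varphi^\circ$. This replaces $p_z\,dh_n(x,z)$ by
$$-\tfrac3{16}(2z-1)H\xi n^{1-s}\sin(\xi nx)\,dx .$$
Let $\eta_z^\circ$ be $\eta_z$ with $H=0$. Define $x^\circ=x^\circ_{zz'}(x)$ by $\eta_{z'}^\circ(x^\circ)=\eta_z^\circ(x)$. Values of $x$ within $O(n^{-1/2})$ of 0 or 1 are negligible. With $y=n(x'-x^\circ)$,
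$$n\{\eta_{z'}(x')-\eta_z(x)\}=y\{1+o(1)\}+O(Hn^{1/2-s}).$$
Therefore
$$n\int\Psi\{2n\pi_0(x)|\eta_{z'}(x')-\eta_z(x)|\}\sin(\xi nx')\,dx'=\chi(x)\sin(\xi nx^\circ)+O(Hn^{1/2-s})+o(1).$$

It remains to evaluate $\int F\chi\sin(\xi nx)\sin(\xi nx^\circ)\,dx$. If $z=z'$, then $x^\circ=x$, and the integral tends to $\frac12\int F\chi$. If $z\ne z'$, implicit differentiation gives
$$\frac{dx^\circ}{dx}=1+\gamma(z-z')(\varphi^\circ)'(x)+O(1/n),\qquad\frac{d^2x^\circ}{dx^2}=O(n^{-1/2}).$$
Remove arbitrarily small neighborhoods of the finitely many zeros of $(\varphi^\circ)'$. On the rest of $[0,1]$, both phases $\xi n(x^\circ\pm x)$ have first derivative at least $cn^{1/2}$ in absolute value and second derivative $O(n^{1/2})$. Integration by parts shows that the integral tends to zero, uniformly on $\Theta_n^*$.

Since $\sum_z(z-\frac14)=\frac12$ and $\kappa^2\mathcal V\le\kappa^3$, we obtain
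$$b_n(\vartheta)=H^2n^{1-2s}\left\{\frac{n\gamma^2\xi^2}{4M}\Big(\frac3{16}\Big)^2\int_0^1F\chi+O(Hn^{1/2-s})+o(1)\right\}.$$
The $O$-constant is free of $\varphi^\circ$ and $H$, and $\int F\chi$ is bounded below because $\varphi^\circ\ge1$. This proves (18).

*Step 2: part (a).* Take $\varphi^\circ=2+x$. If $s=1/2$, take $H$ small. If $1/2<s<3/4$, take $H=1$. If $s=3/4$, take $H$ large, as specified below. In each case, (18) gives
$$\inf_{\Theta_n^*}b_n\ge\tfrac12c_1H^2n^{1-2s}$$
for large $n$.

Suppose that $s<3/4$. By Lemma 1 and contiguity, $\psi_n(\pi_{h_n,\vartheta})-\psi_0-b_n(\vartheta)=O_p(n^{-1/2})$ under $P_0$. This holds simultaneously at the boundedly many grid points in $\Theta_n(R)$, and it is negligible compared with $n^{1-2s}$.

Suppose that $s=3/4$. Then Theorem 1(b) applies. Choose $H$ so that $c_1H^2/4\ge3\sigma_M$ for every $\varphi$ bounded by 4. For large $k$ and $n$, the probability that $N_{n,k}<-c_1H^2/4$ is below $0.01$.

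In both cases, part (a) follows with $c=c_1H^2/8$.

*Step 3: part (b).* We use a lacunary series of Weierstrass type (Hardy, 1916):
$$\varphi(x)=2+x+H\sum_{j\ge1}n_j^{-s}\cos(\xi n_jx).$$
Let $\varphi_j^\circ$ include only the terms with index below $j$. Choose $n_1$ so large that all partial sums stay sufficiently close to $2+x$. Choose each $n_j$ large enough for Step 1 to apply to $\varphi_j^\circ$ at $n=n_j$, with $n_j\ge n_{j-1}^8$.

The function $\varphi$ is Hölder of order $s$, because $\sum_jn_j^{-s}\min(1,n_j|t|)\le C|t|^s$. It agrees with any given affine function only on a null set. Indeed, on each period of the $j$th cosine, agreement confines that cosine to an interval of length $o(1)$ as $j\to\infty$. Thus $h_0$ satisfies Condition 3.

Let $n=n_j$, and define $h_n$ by (17) with $\varphi^\circ=\varphi_j^\circ$. The absolute weights in $\psi_n$ sum to at most 2. Replacing $\varphi_j^\circ$ by $\varphi$ in the outcome model therefore changes $b_n$ by $O(n^{-s})=o(n^{1-2s})$. Step 2 now gives the required bound for $\psi_{n,k}(h_n)$ along $(n_j)$.

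Along this subsequence, $\|h_n-h_0\|_\infty=O(n^{-4})$. By (5), the two maximum likelihood estimators round to the same grid point with probability tending to one. At each grid point in $\Theta_n(R)$, we have $\eta_z'\ge1/2$, so $\pi_{h_n,\vartheta}(W)$ has a bounded density. The matching is determined by $O(n^3)$ comparisons of distances. With probability $1-O(1/n)$, a perturbation of order $n^{-4}$ reverses none of them. Hence $\psi_{n,k}(h_0)=\psi_{n,k}(h_n)$ with probability tending to one along $(n_j)$.

Finally, the unaugmented score has $\kappa=n^{-1/2}$. Lemma 3 with $s_0=s$ bounds its bias by $O\{(\ell/n)^s\}+o(n^{-1/2})$. Lemma 1 and contiguity give the stated rates. ∎

## E Proof of Theorem 3

*Step 1: the fitted covariate.* Condition on the pilot covariates and treatments. Each fitted value $\mu_n(a,x,z)$ averages over one of at most $m$ windows of $L$ consecutive units. Since $L/m\to0$, these windows shrink uniformly. Hoeffding's inequality and a union bound give $\|\mu_n-\mu_0\|_\infty\to0$ in probability. It follows that $\bar\mu_n\to0$ and $\|h_n-h_0\|_\infty\to0$ in probability.

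Sort the pilot units in cell $(a,z)$ by $x$. The fit in this cell jumps at the points $(x_{(l)}+x_{(l+L)})/2$. At such a point $t$, the errors contribute the amount
$$\frac{\varepsilon_{(l+L)}-\varepsilon_{(l)}}{L\,\omega_a\{\pi_n(t,z)\}}$$
to the jump of $h_n(\cdot,z)$. Index these contributions over all four cells by $i$, with sizes $\varsigma_i$, locations $t_i$ and strata $z_i$. The rest of $dh_n$ has bounded total variation, because $\mu_0$ is Lipschitz and $\sum_l(x_{(l+L)}-x_{(l)})\le L$.

If an interval of length $1/n$ contains $j$ jump points from one cell, then some interval of length $2/n$ contains $j$ pilot points. As $m\le n$, with probability tending to one no interval of length $1/n$ contains more than $\ell$ jump points. We work on this event, and we also assume that the fitted logistic coefficients are bounded.

Put $\bar\kappa=n^{1/2}\ell/L$, which tends to zero at a polynomial rate. For all values of the bounded errors,
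$$|\varsigma_i|\le C/L,\qquad\kappa\le C\bar\kappa,\qquad\mathcal V\le\frac{Cm}{Ln^{1/2}}.$$
The score is strictly increasing between jumps, so it has no atoms. Theorem 1(b) therefore applies conditionally on the pilot sample.

Since $\bar\kappa^2\mathcal V\le C\ell\bar\kappa\,m/L^2=o(m/L^2)$, Lemma 4 gives
$$b_n(\vartheta)=\frac{n\gamma^2}M\sum_{i,j}c_{ij}\,\varsigma_i\varsigma_j\,\Psi\{2n\pi_0(t_i)|y_j-y_i|\}+o(m/L^2+n^{-1/2}).\tag{19}$$
Here $y_i=\eta_{z_i}(t_i+)$ and $c_{ij}=p_{z_i}p_{z_j}(z_i-\frac14)F(t_i)$.

*Step 2: diagonal terms.* Each $\varsigma_i$ shares an error with at most two others. The diagonal sum in (19) thus has variance $O(m/L^4)$.

In each cell, the counting functions of the jump points and of the pilot points differ by at most $L=o(m)$. After division by $m$, the jump points of cell $(a,z)$ therefore have limiting density $p_z\omega_a\{\pi_0(x)\}$. Hence
$$\sum_{i:z_i=z}F(t_i)\varsigma_i^2=\frac{2mp_z}{L^2}\left\{\sum_{a=0}^1\int_0^1\frac{F}{\omega_a(\pi_0)}+o_p(1)\right\}=\frac{2mp_z}{L^2}\left\{\int_0^1\pi_0\varphi+o_p(1)\right\}.$$
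We have $\Psi(0)=1/2$ and $\sum_zp_z^3(z-\frac14)=-3/32$. The diagonal sum in (19) is therefore
$$-\frac{3m}{32L^2}\left\{\int_0^1\pi_0\varphi+o_p(1)\right\}.$$

*Step 3: off-diagonal terms.* The locations $y_i$ depend on the errors, so these terms need not have mean zero. Write their sum as $U=\sum_i\varsigma_iU_i$, where
$$U_i=\sum_{j\ne i}c_{ij}\,\varsigma_j\,\Psi\{2n\pi_0(t_i)|y_j-y_i|\}.$$
By (6) and the bound on the number of jump points,
$$\sup_y\sum_j\exp(-cn|y_j-y|)\le C\ell .$$
It follows that $|U_i|\le C\ell/L$ and $|U|\le Cm\ell/L^2$.

Let a superscript $(i)$ indicate that the two errors in $\varsigma_i$ have been set to zero. This changes $h_n$ uniformly by $O(1/L)$, and so it changes each $ny_j$ by $O(\bar\kappa)$. It alters at most two jumps other than $\varsigma_i$. Those two lie in the same cell, $L$ positions away, and hence at distance at least $cL/(n\ell)$ from $t_i$. By (6), their contribution to $U_i$ is exponentially small. Using $\bar\kappa m\ge1$, we obtain
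$$|U_i-U_i^{(i)}|\le C\bar\kappa\ell/L,\qquad|U-U^{(i)}|\le C\bar\kappa m\ell/L^2 .$$
The variable $\varsigma_i$ has mean zero and is independent of $U_i^{(i)}U^{(i)}$. Therefore
$$EU^2=\sum_iE\big[\varsigma_i\{U_iU-U_i^{(i)}U^{(i)}\}\big]\le C\bar\kappa\ell^2(m/L^2)^2=o\{(m/L^2)^2\}.$$

*Step 4: conclusion.* For fixed $k$ and $R$, the set $\Theta_n(R)$ contains boundedly many grid points. Steps 2 and 3 thus evaluate (19) at $\vartheta_{n,k}$. Theorem 1(b) gives the stated expansion, once the $o_p(n^{-1/2})$ term is absorbed in $n^{-1/2}N_{n,k}$.

If $n^{1/2}m/L^2\to0$, then (2) follows. Otherwise, this ratio is bounded below along a subsequence. The event $\gamma_{n,k}=0$ has limiting probability $O(1/k)$. Off this event, with probability tending to one along the subsequence,
$$n^{1/2}\{\psi_{n,k}(h_n)-\psi_0\}\le N_{n,k}-c\,n\gamma_{n,k}^2,$$
where $c>0$ does not depend on $k$. As $n$ and then $k$ grow, $N_{n,k}$ and $n^{1/2}\gamma_{n,k}$ have nondegenerate centered normal limits. The expected arctangent of the left side is therefore eventually negative and bounded away from zero. This contradicts (2). ∎
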